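# The Value of Repeated Measurements under Arbitrary Response Dependence: Minimax Rates for Semiparametric Marginal Models in Ultra-high Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal models for longitudinal data leave the within-subject dependence unspecified, so their convergence rates are usually stated in terms of the number $n$ of subjects. We determine what repeated visits add, in the worst case, when the responses are bounded and their dependence is unrestricted. Suppose that visit averages of bounded functions of the time-varying covariates satisfy Bernstein's inequality as if there were $m$ independent visits. This condition does not involve the dimension. It holds with $m$ proportional to the number of visits for Gaussian processes with bounded normalized spectrum and for stationary Markov chains with an absolute spectral gap. Given at most $e^D$ candidate mean functions that include the truth, with $1\le D\le nm$, working independence least squares has risk of order at most
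$$\frac1n+\frac{D}{nm}\log\Big(e\min\Big\{m,\frac{nm}{D}\Big\}\Big),$$
and no estimator does better over all such designs and classes. Thus the logarithm is necessary, although it is absent for independent visits. Under a bounded density ratio, an oracle inequality also covers time-invariant covariates. It gives the exact minimax order for the sparse logistic partially linear single-index model with sub-Gaussian covariates in ultra-high dimension. The lower bounds concern mean models conditional on concurrent covariates, and the estimators use exhaustive search.

*Keywords:* Effective sample size; Longitudinal data; Marginal model; Minimax rate; Single-index model.

## 1. Introduction

Health studies often record a binary outcome on the same participants many times, together with a very large number of covariates. Some covariates, such as genotypes, never change, while others are measured anew at every visit. The joint law of the outcomes is rarely known. Generalized estimating equations [11] and quadratic inference functions (QIF) [15] therefore model only the marginal mean.

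Motivated by diabetes status in the Framingham study, Green et al. [7] developed penalized QIF for generalized partially linear single-index models in ultra-high dimension. Their aim is to use correlated visits efficiently without specifying a likelihood. However, their theory fixes the number $T$ of visits, so its rates are those of a study with one visit per subject. This leaves a basic question open. With $n$ subjects and no assumption on the dependence among responses, is the sample size $n$, or $nT$, or something in between?

Previous answers restrict the responses. Cai and Yuan [4] obtained the rate $n^{-1}+(nT)^{-2d/(2d+1)}$ for a mean curve of smoothness $d$ observed at independent times. Yan et al. [20] proved the corresponding oracle inequality for general function classes, which is the closest result to ours. Their covariates are i.i.d. across visits, and each response is the value of a random function, independent of the covariates, plus independent noise. Li [10] treats generalized responses with subject-level random effects. For linear panel models, Belloni et al. [3] allow any dependence and obtain the rate $s\log(p\vee nT)/(n\imath_T)$. The index $\imath_T$ depends on the errors and can equal one; see also Hansen and Lee [8]. For a single treatment effect, Abadie et al. [1] emphasize that the importance of clustering depends on how the covariate is assigned.

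Without restrictions on the responses, the usual proofs fail. Even for independent covariates $W_t$, the errors may be proportional to $\xi\,\mathrm{sgn}\,u(W_t)$, with one random sign $\xi$ per subject. The subject's average score in the direction $u$ then has variance of order one, however large $T$ is. A union bound over $e^D$ candidates gives only the rate $D/n$. Serially dependent covariates add a second difficulty. An autoregression with $p$ independent Gaussian coordinates needs order $\log p$ steps to mix in total variation, so blocking loses a factor $\log p$. In ultra-high dimension this factor can exceed $T$.

We show that a condition on the covariates alone is sufficient. If their visit averages concentrate like averages of $m$ independent observations, then bounded responses with any dependence are worth at least order $nm/\log(em)$ independent observations, up to an additive risk of order $1/n$. This holds for every finite class of mean functions. We prove matching lower bounds, including the logarithm. We also show that a variance bound cannot replace the concentration condition. Finally, under a bounded density ratio, we separate the costs of time-invariant and time-varying covariates and obtain the minimax rate for the logistic version of the model in [7].

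The upper bound uses several known tools: complexity penalties [2], the Hájek projection, information bounds for data-dependent choices [19], and sampling from a convex combination as in the margin bounds of Schapire et al. [16]. The main new step is Lemma 1, which plays the role of the Giné–Zinn inequality [6] for dependent visits, where symmetrization is unavailable. The second is the multiscale design of Lemma 4, which forces the logarithm.

## 2. Marginal Models for Semiparametric Longitudinal Data Analysis

### 2.1. Model

For subject $i=1,\dots,n$ we observe time-invariant covariates $G_i$. At visit $t=1,\dots,T$ we observe time-varying covariates $W_{it}$ and a response $Y_{it}\in[0,1]$. Covariates take values in standard Borel spaces. With $X_{it}=(G_i,W_{it})$, the model is
$$E(Y_{it}\mid X_{it})=f_0(X_{it}).\tag{1}$$
As in equation (1) of [7], the mean is conditional on the concurrent covariates. Responses may depend on each other and on covariates at other visits, and they may influence later covariates. We measure error in the norm $\|u\|^2=T^{-1}\sum_tEu(X_{1t})^2$.

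Our leading example is the generalized partially linear single-index model (GPLSIM)
$$f_0(x)=\operatorname{expit}\{\eta(x^{\mathrm T}\beta)+x^{\mathrm T}\gamma\},\qquad \|\beta\|_2=1,\tag{2}$$
where $\operatorname{expit}(z)=1/(1+e^{-z})$ and $\eta$ is unknown. A prescribed division into index and linear covariates gives a submodel of (2). We write $\beta=(\beta_G,\beta_W)$ and $\gamma=(\gamma_G,\gamma_W)$.

### 2.2. Effective Number of Visits

Let $\hat P_i\phi=T^{-1}\sum_t\phi(W_{it})$. Define the probability measures $P_g=E(\hat P_1\mid G_1=g)$ and $\nu=E\hat P_1$. We say that the design has $m$ *effective visits* if, for almost every $g$,
$$E\big[\exp\{m(\hat P_1\phi-P_g\phi)\}\mid G_1=g\big]\le\exp(mP_g\phi^2)\quad\text{for all measurable }|\phi|\le1.\tag{3}$$
By Jensen's inequality, (3) remains true when $m$ is decreased.

The following examples are conditional on $G_1$, and we drop the subject index. Suppose that $E\prod_t\varphi_t(W_t)\le\prod_t\{E\varphi_t(W_t)^\kappa\}^{1/\kappa}$ for all nonnegative $\varphi_t$. Taking $\varphi_t=e^{\phi/\kappa}$ and using $e^z\le1+z+z^2$ for $|z|\le1$ gives (3) with $m=T/\kappa$.

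* By Hölder's inequality, this applies when the visits split into $\kappa$ groups, each consisting of independent visits. In particular, $m=1$ is always valid, and independent visits give $m=T$.
* By Chen et al. [5, Theorem 1(i)], it applies when $(W_1,\dots,W_T)$ is Gaussian and its covariance matrix is at most $\kappa$ times its block diagonal part. It then also applies to visitwise transformations, including discretizations. Any number of independent stationary AR(1) coordinates with parameter $\rho\ge0$ gives $m=T(1-\rho)/(1+\rho)$.

Stationary Markov chains give another example. Let the transition operator have norm $\rho<1$ on mean zero square integrable functions. Jiang et al. [9] show that $\log E\exp\{zT(\hat P\phi-P_g\phi)\}\le CTz^2P_g\phi^2/(1-\rho)$ for $|\phi|\le1$ and $0\le z\le(1-\rho)/20$. Hence (3) holds with $m=c(1-\rho)T$, where $c$ and $C$ are absolute constants.

## 3. Penalized Estimation for Ultra-high Dimensional Data

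Let $\mathcal F$ be a finite list of $[0,1]$-valued candidates. We define $\hat f$ as the first minimizer over $\mathcal F$ of
$$\frac1{nT}\sum_{i,t}\{Y_{it}-f(X_{it})\}^2+\lambda_1L_1(f)+\lambda_0L_0(f).\tag{4}$$
No working correlation is used. The term $L_1(f)$ is a description length for $f$. The term $L_0(f)$ is a description length for its *sections* $g\mapsto f(g,w)$, in which the time-varying covariates are held fixed. Only $L_0$ will be charged at the rate $1/n$.

For model (2), the candidates combine a grid of coefficients with a net of resolution $k$ for $\eta$, as specified in Section 6.3. A candidate that uses $s_0$ time-invariant and $s_1$ time-varying covariates has
$$L_1=C\{k+(s_0+s_1)\log p\},\qquad L_0=C\{1+s_0\log p+k\,1(\beta_G\ne0)\}.\tag{5}$$

## 4. Nonasymptotic Properties

We use the following assumptions.

(A1) The subjects are i.i.d., $Y_{it}\in[0,1]$, and (1) holds.

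(A2) Condition (3) holds with some $m\ge1$.

(A3) $P_g\le\Lambda\nu$ for almost every $g$ and some $\Lambda\ge1$.

(A4) $\sum_{f\in\mathcal F}e^{-L_1(f)}\le1$. There is a countable set $\mathcal S$ of $[0,1]$-valued functions of $g$, with lengths satisfying $\sum_{\psi\in\mathcal S}e^{-L(\psi)}\le1$. For every $f\in\mathcal F$ there are measurable choices $\psi_{f,w}\in\mathcal S$ and $c_{f,w}\in\mathbb R$ such that
$$\sup_g|f(g,w)-\psi_{f,w}(g)-c_{f,w}|\le1/n,\qquad\int L(\psi_{f,w})\,\nu(dw)\le L_0(f).$$

Assumption (A3) prevents a time-varying covariate from being a copy of a time-invariant one. If there are no time-invariant covariates, we can take $\Lambda=1$, $\mathcal S=\{0\}$ and $L_0=0$.

**Theorem 1.** *(Oracle inequality.) Assume (A1)–(A4). Fix $\delta\in[0,1]$ and let $\ell=\log(e\min\{m,1/\delta\})$. There are absolute constants $K$ and $C$ such that, if $\lambda_1\ge K\ell/(nm)$ and $\lambda_0\ge K\Lambda/n$, then*
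$$E\|\hat f-f_0\|^2\le C\Big[\min_{f\in\mathcal F}\big\{\|f-f_0\|^2+\lambda_1L_1(f)+\lambda_0L_0(f)\big\}+\frac\Lambda n+\delta\Big].$$
*If $W_{i1},\dots,W_{iT}$ are independent given $G_i$, the same holds with $m=T$, $\ell=1$ and $\delta=0$.*

The simplest choice is $\delta=0$, which gives $\ell=\log(em)$. We next show that the bound is sharp. For $1\le D\le nm$ define
$$r(D)=\frac D{nm}\log\Big(e\min\Big\{m,\frac{nm}D\Big\}\Big).$$
For a covariate law and a class $\mathcal F$, the *minimax risk* is $\inf_{\tilde f}\sup E\|\tilde f-f_0\|^2$. The supremum is over response laws satisfying (A1) with $f_0\in\mathcal F$, and $\tilde f$ may use the covariate law. All our lower bounds use binary responses.

**Theorem 2.** *(Value of repeated measurements.) Let $n,m\ge1$ and $1\le D\le nm$, and suppose there are no time-invariant covariates. The following hold with absolute constants $c,C>0$.*

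*(i) Under (A1) and (A2), if $f_0\in\mathcal F$ and $|\mathcal F|\le e^D$, then unpenalized least squares over $\mathcal F$ has risk at most $C\{1/n+r(D)\}$.*

*(ii) There are a covariate law satisfying (A2), with $T\le Cm$, and a class with $|\mathcal F|\le e^D$ whose minimax risk is at least $c\{1/n+r(D)\}$.*

The estimator in (i) does not use $m$. Part (ii) applies to every estimator, including QIF with any basis matrices. So no working correlation improves the worst-case rate under (1). This does not exclude gains for particular response laws, or under the stronger assumption that (1) holds given the covariates at all visits [14].

For model (2), let $\mathcal H^d(M)$ be the following Hölder ball on $\mathbb R$. With $d_1$ the largest integer less than $d$, the derivatives of orders $0,\dots,d_1$ are bounded by $M$, and the last is $(d-d_1)$-Hölder with constant $M$.

(A5) $G_i,W_{it}\in\mathbb R^p$, and (2) holds with $\eta\in\mathcal H^d(M)$ and $\|\gamma\|_2\le M$, where $d\ge1$ and $M\ge2$. At most $s_0$ coordinates of $G$ and $s_1$ coordinates of $W$ have a nonzero coefficient in $\beta$ or $\gamma$. Also $E\exp\{(z^{\mathrm T}X_{it})^2/M^2\}\le2$ for all $t$ and all unit vectors $z$.

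The index need not have bounded support.

**Theorem 3.** *(Minimax rate for the GPLSIM.) Let $s_1\ge1$, $p\ge\max\{nm,s_0^2,s_1^2,256\}$, $s_0\log p\le n$ and $s_1\log p\le nm$. Let $\mathcal P$ contain all laws, with any $T$, that satisfy (A1)–(A3) and (A5). Constants below depend only on $d$, $M$ and $\Lambda$.*

*(i) If $s_0\ge1$, then*
$$\inf_{\tilde f}\sup_{\mathcal P}E\|\tilde f-f_0\|^2\asymp n^{-2d/(2d+1)}+\frac{s_0\log p}n+r(s_1\log p),$$
*and an estimator of the form (4)–(5) attains this rate.*

*(ii) For $s_0\ge0$, over the laws in $\mathcal P$ with $\beta_G=0$, the same estimator has risk at most*
$$C\Big[\Big\{\frac{\log(em)}{nm}\Big\}^{2d/(2d+1)}+\frac{1+s_0\log p}n+r(s_1\log p)\Big].$$
*Over these laws every estimator has maximal risk at least $c(nm)^{-2d/(2d+1)}$.*

Thus genotype effects are limited by the number of subjects, while the number of important time-varying covariates can far exceed it. Theorem 3 also gives a screening guarantee. Suppose that every function omitting an important covariate is at distance at least $\varsigma$ from $f_0$. By Markov's inequality, $\hat f$ retains all important covariates with probability at least $1-E\|\hat f-f_0\|^2/\varsigma^2$.

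Design effects are usually defined through variances. Our last result shows that this would be inadequate here. It also shows that $m$ is the right quantity, up to the logarithm, for individual Gaussian designs.

**Theorem 4.** *(Role of the concentration condition.) Let $2\le D\le n$ and $p=\lfloor e^D\rfloor$, with no time-invariant covariates. The following hold with an absolute constant $c>0$.*

*(i) For every $m\ge1$ there is a covariate law with $\operatorname{Cov}(W_s,W_t)=0$ for $s\ne t$ and $\operatorname{Var}(\hat P\phi)\le\operatorname{Var}_\nu(\phi)/m$ for all $\phi\in L^2(\nu)$, under which some class of size $p$ has minimax risk at least $cD/(n\sqrt m)$.*

*(ii) Let the $p$ coordinate trajectories be independent $N(0,\Sigma)$ vectors. Suppose the largest eigenvalue $\kappa$ of the $T\times T$ correlation matrix $\Sigma$ has a constant eigenvector. Then (A2) holds with $m=T/\kappa$, and some class of size $p$ has minimax risk at least $cD/(nm)$.*

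## 5. Conclusion

For bounded responses, the benefit of repeated measurements can be guaranteed from the covariate process alone. Under (A2), and without time-invariant covariates, unrestricted response dependence costs an additive $1/n$ and at most a factor $\log(em)$. Both costs occur. Under (A3), time-invariant covariates are charged only through the sections of the model.

We have not addressed efficient computation, sharp constants or confidence intervals. We also do not know whether the logarithm is needed when the covariates are Gaussian or Markov.

## 6. Technical Proofs

Section 6.1 proves Theorem 1. Section 6.2 proves Theorems 2 and 4, and Section 6.3 proves Theorem 3. The constants $c$ and $C$ may change between lines. They are absolute except in Section 6.3.

We use two standard facts. First, Jensen's inequality gives, for any random index $\hat\alpha$ in a countable set,
$$EZ_{\hat\alpha}\le\log\sum_\alpha Ee^{Z_\alpha}.\tag{6}$$
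Second, the Gibbs variational formula states that $\log\int e^Zd\pi=\sup_\varrho\{\int Z\,d\varrho-\mathrm{KL}(\varrho\|\pi)\}$ for bounded $Z$.

### 6.1. Proof of the Oracle Inequality

We may assume $\Lambda\le n$, since the risk is at most one. Let $u=\hat f-f_0$, $\epsilon_{it}=Y_{it}-f_0(X_{it})$, $\bar L_j=EL_j(\hat f)$ and $\mathbf G=(G_1,\dots,G_n)$. Let $O_i$ denote the data of subject $i$. Define
$$\|u\|_N^2=\frac1{nT}\sum_{i,t}u(X_{it})^2,\qquad\|u\|_G^2=\frac1n\sum_iP_{G_i}u(G_i,\cdot)^2,\qquad\mathcal N=E\frac1{nT}\sum_{i,t}\epsilon_{it}u(X_{it}).$$
Let $R^*$ be the minimum in the theorem. Comparing (4) at $\hat f$ with its value at a function attaining $R^*$ gives
$$E\|u\|_N^2+\lambda_1\bar L_1+\lambda_0\bar L_0\le R^*+2\mathcal N.\tag{7}$$

*Step 1: the empirical norm.* For fixed $f$, apply (3) to each subject with $\phi=-(f-f_0)^2(G_i,\cdot)/2$. This gives
$$E\exp\{nm(\|f-f_0\|_G^2/4-\|f-f_0\|_N^2/2)\}\le1.$$
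By (6) and (A4),
$$E\|u\|_G^2\le2E\|u\|_N^2+4\bar L_1/(nm).\tag{8}$$

*Step 2: projection on each subject.* Put
$$v_i(w)=\hat f(G_i,w)-E\{\hat f(G_i,w)\mid\mathbf G\},\qquad\bar v_i(w)=E\{v_i(w)\mid\mathbf G,O_i\}.$$
Then $|v_i|\le1$ and $n^{-1}\sum_iEP_{G_i}v_i^2\le E\|u\|_G^2$. The function $u(G_i,\cdot)-v_i$ is determined by $\mathbf G$, so by (1) it contributes nothing to $\mathcal N$. Since $|\epsilon_{it}|\le1$,
$$\mathcal N=E\frac1{nT}\sum_{i,t}\epsilon_{it}\bar v_i(W_{it})\le\frac1n\sum_iE\hat P_i|\bar v_i|.$$
The $O_i$ are independent given $\mathbf G$. Therefore the conditional mutual informations satisfy
$$\sum_iI(v_i;O_i\mid\mathbf G)\le\sum_iI(\hat f;O_i\mid\mathbf G)\le I(\hat f;O_1,\dots,O_n\mid\mathbf G)\le\bar L_1.$$
The last step holds because entropy is at most expected description length. Applying Lemma 1 below conditionally on $\mathbf G$ gives, for any $\tau\ge12$,
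$$\mathcal N\le\frac{128}n\sum_iEP_{G_i}|\bar v_i|+\frac C\tau E\|u\|_G^2+C\tau\Big(\frac{\ell\bar L_1}{nm}+\delta\Big).\tag{9}$$

*Step 3: the subject-level term.* Let $h_i(w)=\operatorname{sgn}\bar v_i(w)-E\{\operatorname{sgn}\bar v_i(w)\mid\mathbf G\}$. Given $\mathbf G$, the function $h_i$ depends only on $O_i$. So the $h_i$ are conditionally independent, centered and bounded by 2. Moreover,
$$E\{|\bar v_i(w)|\mid\mathbf G\}=E\{v_i(w)\operatorname{sgn}\bar v_i(w)\mid\mathbf G\}=E\{h_i(w)u(G_i,w)\mid\mathbf G\}.$$
Hence Lemma 2(a) below bounds the first term of (9). Choosing absolute constants $\varepsilon$ small and $\tau$ large, we obtain
$$\mathcal N\le\tfrac18E\|u\|_G^2+C\Big\{\frac{\Lambda(\bar L_0+1)}n+\frac{\ell\bar L_1}{nm}+\delta\Big\}.$$
Insert this bound and (8) into (7). For $K$ large enough,
$$\tfrac14E\|u\|_G^2+\Lambda\bar L_0/n\le R^*+C(\Lambda/n+\delta).$$
Lemma 2(b) completes the proof. For independent visits, use the last statement of Lemma 1 in (9). □

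**Lemma 1.** *Let $\hat P$ be the visit average determined by a random element $O$. Suppose that (3) holds unconditionally with $P=E\hat P$. Let $v$ be a random function with finitely many possible values, with $|v|\le1$ and $Ev(w)=0$ for all $w$. Put $\bar v=E(v\mid O)$ and $I=I(v;O)$. Then, for $\tau\ge12$,*
$$E\hat P|\bar v|\le128\,EP|\bar v|+\frac C\tau EPv^2+C\tau\Big(\frac{\ell I}m+\delta\Big).$$
*For independent visits this holds with $m=T$, $\ell=1$ and $\delta=0$.*

**Proof of Lemma 1.** The function $\bar v$ can carry far more information about $O$ than $v$ does. We therefore replace $|\bar v|$ by a sum of tests, each based on a limited number of conditional copies of $v$.

Let $\pi$ be the law of $v$ and $\rho$ its conditional law given $O$. Let $\Delta=\mathrm{KL}(\rho\|\pi)$, so that $E\Delta=I$. For a law $\varrho$ on the values of $v$, write $\varrho v$ and $\varrho v^2$ for the pointwise moments. Put $V=\rho v^2$.

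*A transfer inequality.* Let $\phi_\alpha$ be finitely many $[0,1]$-valued functions. Let $\alpha$ have conditional law $\rho'$ given $O$, and let $\pi'$ be a fixed law. By (3), $E\exp\{m(\hat P\phi_\alpha-2P\phi_\alpha)\}\le1$ for each fixed $\alpha$. The Gibbs formula and Jensen's inequality then give
$$E\hat P\phi_\alpha\le2EP\phi_\alpha+E\,\mathrm{KL}(\rho'\|\pi')/m.\tag{10}$$
In particular, $E\hat PV\le2EPv^2+I/m$.

*The tests.* Throughout, $k$ ranges over $1,2,4,\dots$. Define
$$\Gamma_k(\varrho,w)=\varrho^{\otimes k}\{|v_1(w)+\dots+v_k(w)|\ge\tau\}.$$
We claim that
$$\sum_k\frac\tau k\Gamma_k(\varrho,w)\le4|\varrho v(w)|+\frac{144}\tau\varrho v^2(w).\tag{11}$$
The terms with $k|\varrho v(w)|>\tau/2$ sum to at most $4|\varrho v(w)|$. For any other $k$, the event requires the centered sum to have absolute value at least $\tau/2$. Its increments are bounded by $2\le\tau/6$. When its absolute partial sum first reaches $\tau/6$, it is thus at most $\tau/3$, and the remaining increments must contribute at least $\tau/6$. The inequalities of Kolmogorov and Chebyshev give $\Gamma_k\le\min\{1,(kz)^2\}$, where $z=36\varrho v^2(w)/\tau^2$. Since $\sum_kk^{-1}\min\{1,(kz)^2\}\le4z$, (11) follows.

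Now let $\mathcal E_k=\{1/8<k\Delta\le m,\ k\delta\le1\}$. At most $4\ell$ of these events occur simultaneously. Set $\rho_k=\rho$ on $\mathcal E_k$ and $\rho_k=\pi$ otherwise, and define
$$\Psi(w)=\sum_k\frac\tau k\Gamma_k(\rho_k,w).$$

*The tests detect $\bar v$.* We show that, at every $w$,
$$|\bar v|\le16\Psi+8V/\tau+4\tau(\Delta/m+\delta).\tag{12}$$
We may suppose that $|\bar v|$ exceeds each of the last two terms. Choose $k$ with $2\tau\le k|\bar v|<4\tau$. Then $k\Delta\le m$ and $k\delta\le1$. By Chebyshev's inequality, $1-\Gamma_k(\rho,w)\le kV/\tau^2\le1/2$. If $\mathcal E_k$ fails, then $k\Delta\le1/8$, and Pinsker's inequality gives $\Gamma_k(\pi,w)\ge1/2-\sqrt{k\Delta/2}\ge1/4$. In both cases $\Psi\ge\tau/(4k)\ge|\bar v|/16$, which proves (12).

*Conclusion.* Apply (10) to the indicator defining $\Gamma_k$, with $\rho'=\rho_k^{\otimes k}$ and $\pi'=\pi^{\otimes k}$. The divergence is $k\Delta1_{\mathcal E_k}$. Multiplying by $\tau/k$ and summing gives
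$$E\hat P\Psi\le2EP\Psi+4\tau\ell I/m.$$
By (11), applied to both $\rho$ and $\pi$, and because $\pi v=0$,
$$EP\Psi\le4EP|\bar v|+288\,EPv^2/\tau.$$
Integrating (12) against $\hat P$ and taking expectations proves the first statement.

For independent visits, let $Q(\varrho)=4P(\varrho v^2)/\tau+\tau\,\mathrm{KL}(\varrho\|\pi)/T$, and let $\xi_t$ be independent random signs. Symmetrization and the contraction inequality with an additive offset [12, Lemma 5] give
$$E\sup_\varrho\{(\hat P-P)|\varrho v|-Q(\varrho)\}\le E\sup_\varrho\Big\{\frac2T\sum_t\xi_t\,\varrho v(W_t)-Q(\varrho)\Big\}.$$
By the Gibbs formula, the right side equals
$$\frac\tau TE\log\int\exp\Big\{\frac2\tau\sum_t\xi_tv(W_t)-\frac{4T}{\tau^2}Pv^2\Big\}\pi(dv).$$
This is nonpositive by Jensen's inequality and the bound $\cosh z\le1+z^2$ for $|z|\le1$. Taking $\varrho=\rho$ on the left proves the second statement. □

**Lemma 2.** *Assume (A3), (A4) and $\Lambda\le n$. Let $h_i$ be jointly measurable random functions, bounded by 2, that are independent and centered given $\mathbf G$. For $0<\varepsilon\le1$,*

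*(a)* $\displaystyle E\frac1n\sum_iP_{G_i}\{h_i\,u(G_i,\cdot)\}\le\varepsilon E\|u\|_G^2+\frac{C\Lambda(\bar L_0+1)}{\varepsilon n}$;

*(b)* $E\|u\|^2\le CE\|u\|_G^2+C\Lambda(\bar L_0+1)/n$.

**Proof of Lemma 2.** Let $\omega(g,w)\le\Lambda$ be a jointly measurable version of $dP_g/d\nu$. Then $E\omega(G_1,w)=1$ for $\nu$-almost every $w$. We prove each bound at such a $w$ and then integrate over $\nu$.

Write $\omega_i=\omega(G_i,w)$ and $\langle y,y'\rangle=n^{-1}\sum_i\omega_iy_iy_i'$, with seminorm $|\cdot|_n$. Identify a function of $g$ with its values at $G_1,\dots,G_n$. Let $x_\psi=\psi-f_0(\cdot,w)$ and $\hat\psi=\psi_{\hat f,w}$. By (A4), the section $u=u(\cdot,w)$ equals $x_{\hat\psi}+c_{\hat f,w}+\tilde u$, where $\|\tilde u\|_\infty\le1/n$.

(a) Condition on $\mathbf G$ and write $h=(h_i(w))_i$. Let $\Pi_\psi$ be the orthogonal projection on the span of $x_\psi$ and $1$. If $|y|_n=1$, then $\langle h,y\rangle$ is sub-Gaussian with variance proxy $4\Lambda/n$, by Hoeffding's lemma. The span has dimension at most two, so $E\exp\{n|\Pi_\psi h|_n^2/(32\Lambda)\}\le\sqrt2$. By (6),
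$$E|\Pi_{\hat\psi}h|_n^2\le32\Lambda\{EL(\hat\psi)+1\}/n.$$
The claim follows from
$$\langle h,u\rangle\le|\Pi_{\hat\psi}h|_n|u-\tilde u|_n+\frac{2\Lambda}n\le\varepsilon|u|_n^2+\frac{|\Pi_{\hat\psi}h|_n^2}{2\varepsilon}+\frac{3\Lambda}n.$$

(b) Let $P^w$ be the law of $G_1$ weighted by $\omega(\cdot,w)$, and let $|\cdot|_w$ be its $L^2$ norm. For $j\in\mathbb Z$ put $y_{\psi,j}=x_\psi-P^wx_\psi+j\sqrt{\Lambda/n}$. Retain only those functions that are bounded by 3. Some retained function $\hat y=y_{\hat\psi,\hat j}$ satisfies $\|\hat y-u\|_\infty\le2\sqrt{\Lambda/n}$.

We have $e^{-z}\le1-z/2$ on $[0,1]$ and $|y_{\psi,j}|_w^2\ge j^2\Lambda/n$. Therefore
$$E\exp\Big\{\frac n{9\Lambda}\Big(\tfrac14|y_{\psi,j}|_w^2-|y_{\psi,j}|_n^2\Big)\Big\}\le\exp\Big\{-\frac{n|y_{\psi,j}|_w^2}{36\Lambda}\Big\}\le e^{-j^2/36}.$$
By (6), $E|\hat y|_w^2\le4E|\hat y|_n^2+C\Lambda\{EL(\hat\psi)+1\}/n$. Since $E\omega_i=1$, both $E|\hat y-u|_w^2$ and $E|\hat y-u|_n^2$ are at most $4\Lambda/n$. This proves (b). □

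### 6.2. Proof of the Minimax Bounds for General Classes

The main lower bounds use covariates of the form
$$W_t=a_tF_tA+\sqrt{a_t(1-a_t)}\,\zeta_t.\tag{13}$$
Here $A\sim N(0,I_p)$ is a subject-level vector, independent of the whole sequence $(a_t,F_t,\zeta_t)_t$. For each $t$, the variables $a_t\in[0,1]$, $F_t\in\{-1,1\}$ and $\zeta_t\sim N(0,I_p)$ are independent. Put $\bar a=T^{-1}\sum_tEa_t$. We call a set $\mathcal B$ of at least four unit vectors *separated* if its pairwise inner products are at most $3/4$.

**Proof of Theorem 2.** For (i), apply Theorem 1 with $L_1\equiv D$, $L_0=0$ and $\delta=D/(nm)$. The penalty is constant and does not affect $\hat f$.

For (ii), it suffices to obtain the two terms separately. Take $\lceil m\rceil$ independent visits, and give each subject one Bernoulli response repeated at all visits. The constant means $1/2$ and $1/2+1/(4\sqrt n)$ yield the lower bound $c/n$ by the two-point method [17]. This also settles $D<2$, where $r(D)\le2/n$.

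Now let $D\ge2$, and let $\mathcal B$ be any separated set with $\log|\mathcal B|\ge D/4$. For the theorem we use the standard basis in dimension $p=\lfloor e^D\rfloor$. Put $b=\lceil D/n\rceil$. Let $J\ge1$ be the smallest integer with $c_1b2^J\ge m$, where $c_1\le1$ is the constant in Lemma 4 below.

Form each subject by concatenating $b$ independent copies of the design in Lemma 4. Multiplying their exponential moment bounds gives (3) with $c_1b2^J\ge m$. Since $m/b\ge\frac12\min\{m,nm/D\}\ge\frac12$,
$$T=b2^J\le Cm,\qquad J\ge c\log(e\min\{m,nm/D\}).$$
Generate the responses independently across the copies, and apply Lemma 3 below to the resulting $nb$ independent pieces. As $D\le nb$, the minimax risk is at least $cJ2^{-J}D/(nb)\ge c\,r(D)$. □

**Lemma 3.** *Consider $n$ subjects with covariates (13), a separated set $\mathcal B$ and $0<c_0\le1/2$. Let $\theta^2=\min\{1,\log|\mathcal B|/(8n)\}$. The class*
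$$f_\beta(w)=\tfrac12+\tfrac12c_0e^{-\theta^2/2}\sin(\theta\beta^{\mathrm T}w),\qquad\beta\in\mathcal B,$$
*has minimax risk at least $c\,c_0^2\,\bar a\min\{1,\log|\mathcal B|/n\}$.*

**Proof of Lemma 3.** Given all variables in (13), draw a sign $B$ with mean $\frac12\sin(\theta\beta^{\mathrm T}A)$. Then draw independent Bernoulli responses $Y_t$ with means $\frac12+c_0e^{-a_t\theta^2/2}F_tB$.

Given $(a_t,F_t)$, we have $W_t\sim N(0,a_tI)$. Given also $W_t$, we have $F_tA\sim N(W_t,(1-a_t)I)$. Since the sine is odd,
$$E(F_tB\mid a_t,F_t,W_t)=\tfrac12e^{-(1-a_t)\theta^2/2}\sin(\theta\beta^{\mathrm T}W_t).$$
Thus $E(Y_t\mid W_t)=f_\beta(W_t)$, and (1) holds.

Only the conditional law of $B$ depends on $\beta$, and its probabilities lie in $[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, we find that two subject laws have divergence at most $\theta^2\|\beta-\beta'\|_2^2/3\le2\theta^2$. By Fano's inequality, every test among the elements of $\mathcal B$ has maximal error probability at least
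$$1-(2n\theta^2+\log2)/\log|\mathcal B|\ge1/4.$$

For centered jointly normal $Z,Z'$ with common variance $\sigma^2\le1$ and correlation $\varrho\le3/4$,
$$E(\sin Z-\sin Z')^2=2e^{-\sigma^2}\{\sinh\sigma^2-\sinh(\varrho\sigma^2)\}\ge\sigma^2/(2e).$$
Taking $\sigma^2=a_t\theta^2$ gives $\|f_\beta-f_{\beta'}\|^2\ge c\,c_0^2\bar a\theta^2$ for $\beta\ne\beta'$. The usual reduction from estimation to testing finishes the proof. □

For the next lemma, let $U_\varrho\varphi(x)=E\varphi(\varrho x+\sqrt{1-\varrho^2}\,\zeta)$, with $\zeta\sim N(0,I_p)$, be the Ornstein–Uhlenbeck operator. Norms of functions now refer to the standard Gaussian measure. These operators are self-adjoint and satisfy $U_\varrho U_{\varrho'}=U_{\varrho\varrho'}$. We also use
$$\|U_\varrho\varphi\|_2\le\|\varphi\|_{1+\varrho^2},\qquad\|U_\varrho\varphi\|_2\le\varrho^2\|\varphi\|_2\ \text{ if $\varphi$ is even and centered}.\tag{14}$$
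The first bound is Nelson's hypercontractive inequality [13]. The second holds because the Hermite expansion of such a function starts at degree two.

**Lemma 4.** *Let $J\ge1$ and $T=2^J$. In (13), let the triples $(a_t,F_t,\zeta_t)$ be i.i.d. over $t$, with $F_t$ uniform and*
$$\Pr(a_t=2^{-j})=2^{j-J}\quad(0\le j<J),\qquad\Pr(a_t=0)=2^{-J}.$$
*Then $\bar a=J2^{-J}$, and (3) holds with $m=c_12^J$ for an absolute constant $c_1\in(0,1]$.*

**Proof of Lemma 4.** The value of $\bar a$ is immediate. Fix $|\phi|\le1$. Let $\phi_j$ be the centered even part of $x\mapsto\phi(2^{-j/2}x)$, and put $K_j=U_{2^{-j/2}}$. Averaging over $F_1$ removes the odd part, so
$$R(A):=E\{\phi(W_1)\mid A\}-\nu\phi=\sum_{j<J}2^{j-J}K_j\phi_j(A).$$
Also $|\phi_j|\le2$ and $\sum_j2^{j-J}\|\phi_j\|_2^2\le\nu\phi^2$.

Let $q$ be a probability density with respect to the law of $A$, with entropy $\mathrm{Ent}=E(q\log q-q+1)$. Write $q-1=\sum_{l\ge0}q_l$, where
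$$q_0=(q-1)1\{q\le e\},\qquad q_l=(q-1)1\{2^{l-1}<\log q\le2^l\}\quad(l\ge1).$$
Put $\alpha_0=Eq_0^2$, and $\alpha_l=Eq_l\le1$ for $l\ge1$. The function $z\log z-z+1$ is at least $c(z-1)^2$ on $[0,e]$ and at least $cz\log z$ on $[e,\infty)$. Hence
$$\sum_l2^l\alpha_l\le C\,\mathrm{Ent}.\tag{15}$$
For $l\ge1$ we have $Eq_l^{1+2^{-l}}\le e\alpha_l$. It follows that $\|q_l\|_{1+2^{-l}}\le e\sqrt{\alpha_l}$ for every $l\ge0$.

If $l\le j$, write $K_j=K_lU_{2^{(l-j)/2}}$. Both parts of (14) then give
$$|E(q_lK_j\phi_j)|\le\|K_lq_l\|_2\,\|U_{2^{(l-j)/2}}\phi_j\|_2\le e\,2^{l-j}\sqrt{\alpha_l}\,\|\phi_j\|_2.$$
If $l>j$, we use $|E(q_lK_j\phi_j)|\le2\alpha_l$. Since $ER=0$, these bounds and $xy\le x^2/4+y^2$ yield
$$E(qR)\le\tfrac14\nu\phi^2+e^2\sum_j2^{j-J}\Big(\sum_{l\le j}2^{l-j}\sqrt{\alpha_l}\Big)^2+2^{1-J}\sum_l2^l\alpha_l.$$
By the Cauchy–Schwarz inequality, the squared sum is at most $C\sum_{l\le j}2^{3(l-j)/2}\alpha_l$. Summing first over $j\ge l$ and then using (15) gives
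$$E(qR)\le\tfrac14\nu\phi^2+C_22^{-J}\mathrm{Ent}$$
with $C_2$ absolute. By the Gibbs formula,
$$Ee^{zR(A)}\le e^{z\nu\phi^2/4}\qquad\text{for }0\le z\le2^J/C_2.\tag{16}$$

Let $m=2^J/\max\{4,2C_2\}$. The visits are i.i.d. given $A$, and $m/T\le1/4$. Therefore
$$E(e^{m\hat P\phi}\mid A)\le\exp[2mE\{\tilde\phi(W_1)\mid A\}],\qquad\tilde\phi=(\phi+\phi^2/4)/2.$$
Since $|\tilde\phi|\le|\phi|$, applying (16) to $\tilde\phi$ with $z=2m$ gives $Ee^{m\hat P\phi}\le\exp(m\nu\phi+\frac34m\nu\phi^2)$. □

**Proof of Theorem 4.** In both parts we apply Lemma 3 with $\mathcal B$ the standard basis.

For (i), take i.i.d. triples in (13), with uniform $F_t$, $a_t\equiv a=(2m)^{-1/2}$ and $T=\lceil2m\rceil$. Distinct visits are uncorrelated. Conditioning on $A$ and using the second part of (14) gives
$$\operatorname{Var}(\hat P\phi)\le(a^2+1/T)\operatorname{Var}_\nu(\phi)\le\operatorname{Var}_\nu(\phi)/m.$$
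Lemma 3 gives the lower bound $caD/n$.

For (ii), (A2) was verified in Section 2.2. Let $a=\kappa/T$ and $A=(\kappa T)^{-1/2}\sum_tW_t$. Then $A\sim N(0,I_p)$ and $\operatorname{Cov}(A,W_t)=\sqrt a\,I_p$. Thus $\sqrt a\,W_t$ has the form (13) with $a_t\equiv a$ and $F_t\equiv1$. Lemma 3 again gives $caD/n$. □

### 6.3. Proof of the Minimax Rate in Ultra-high Dimension

*The candidates.* On a unit interval, $\mathcal H^d(M)$ has uniform $\varepsilon$-entropy at most $C\varepsilon^{-1/d}$ [18, Theorem 2.7.1], and one ball suffices when $\varepsilon\ge M$. For each $j\in\mathbb Z$, cover the restrictions to $[j,j+1]$ at radius $k^{-d}(1+|j|)^{2d}$. Choose one element of $\mathcal H^d(M)$ from each nonempty cell of the product cover. This gives a set $\mathcal H_k$ with $\log|\mathcal H_k|\le Ck\sum_j(1+|j|)^{-2}\le Ck$. Every $\eta\in\mathcal H^d(M)$ has an approximation $\tilde\eta\in\mathcal H_k$ with
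$$|\eta(z)-\tilde\eta(z)|\le2k^{-d}(2+|z|)^{2d},\qquad z\in\mathbb R.\tag{17}$$
Let $\mathcal F$ list the functions $\operatorname{expit}\{\eta(x^{\mathrm T}\beta)+x^{\mathrm T}\gamma\}$ with
$$1\le k\le\lceil nm\rceil,\quad\eta\in\mathcal H_k,\quad\beta,\gamma\in p^{-2}\mathbb Z^{2p},\quad\|\beta\|_2\le1,\quad\|\gamma\|_2\le M.$$
At most $p^{Cs}$ coefficient pairs use exactly $s$ covariates. So $L_1$ in (5) satisfies the first part of (A4).

*The sections.* If a candidate uses no time-invariant covariate, its sections are constant. Otherwise they have one of the forms
$$\operatorname{expit}(g^{\mathrm T}\gamma_G+y_2)\quad(\beta_G=0),\qquad\operatorname{expit}\{\eta(g^{\mathrm T}\beta_G+y_1)+g^{\mathrm T}\gamma_G+y_2\}\quad(\beta_G\ne0).$$
The scalars $y_1,y_2$ depend on $w$ and have $\nu$-mean absolute value at most $C$, by (A5). Since $\eta$ is Lipschitz, rounding them to multiples of $1/(Cn)$ changes the section by at most $1/n$ uniformly in $g$. An integer $j$ can be described with length $1+2\log(2+|j|)$. Because $n\le p$, the rounded scalars have $\nu$-average length at most $C\log p$. Adding the descriptions of $\beta_G$, $\gamma_G$ and, when needed, $\eta$ verifies (A4) with $L_0$ as in (5).

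*Upper bounds.* Round the true coefficients toward zero and use (17). By (A5), the resulting candidate satisfies $\|f-f_0\|^2\le C(k^{-2d}+p^{-3})$. Apply Theorem 1 with $\delta=s_1\log p/(nm)$ and the smallest permitted $\lambda_0,\lambda_1$. Since $\ell\le\log(em)\le m$, for every $k\le\lceil nm\rceil$ the risk is at most
$$C\Big\{k^{-2d}+\frac{k\log(em)}{nm}+\frac{k\,1(\beta_G\ne0)}n+\frac{1+s_0\log p}n+r(s_1\log p)\Big\}.$$
Take $k=\lceil n^{1/(2d+1)}\rceil$ for (i), and $k=\lceil\{nm/\log(em)\}^{1/(2d+1)}\rceil$ for (ii).

*Lower bounds for the sparse terms.* Let $1\le s\le\sqrt p$. A uniformly random $s$-subset of $\{1,\dots,p\}$ meets a fixed one in more than $3s/4$ points with probability at most $2^s(s/p)^{3s/4}\le p^{-s/4}$. Greedy selection therefore gives a separated set of $s$-sparse unit vectors with $\log|\mathcal B|\ge(s/4)\log p$.

The functions in Lemma 3 have the form (2), with $\gamma=0$ and
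$$\eta(z)=\operatorname{logit}\{\tfrac12+\tfrac12c_0e^{-\theta^2/2}\sin(\theta z)\}.$$
For $c_0$ small enough, $\eta\in\mathcal H^d(M)$ for all $\theta\le1$. The covariates (13) are mixtures of $N(0,aI)$ laws with $a\le1$, so they satisfy (A5).

Taking $G\equiv0$ and $D=s_1\log p$, the construction in the proof of Theorem 2 gives the lower bound $c\,r(s_1\log p)$. Next, apply Lemma 3 with $T=1$, $a_1=F_1=1$ and sparsity $s_0$. Use its covariate as $G$, and set $W\equiv0$, so that (A2) and (A3) hold trivially. This gives the lower bound $cs_0\log p/n$.

*Lower bounds for the link.* Consider $N$ independent binary observations with one uniform covariate on $[0,1]$. Let
$$\eta(z)=ck^{-d}\sum_{j=0}^{k-1}\sigma_j\varphi(kz-j),\qquad\sigma_j\in\{0,1\},$$
where $\varphi$ is a fixed nonzero smooth function supported in $(0,1)$. For $k\ge8$, the Varshamov–Gilbert bound [17] gives at least $2^{k/8}$ such links whose mean functions are at squared distance at least $ck^{-2d}$. Their pairwise divergences per observation are at most $Ck^{-2d}$. Fano's inequality, with $k$ a sufficiently large multiple of $N^{1/(2d+1)}$, gives the lower bound $cN^{-2d/(2d+1)}$.

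For (i), use this covariate as a coordinate of $G$ with $T=1$, so that $N=n$. For (ii), use it as a coordinate of $W$ with $\lceil m\rceil$ independent visits, so that $N=n\lceil m\rceil$. In both cases set all other covariates to zero. The maximum of the three lower bounds for (i) is at least one third of their sum, which completes the proof. □
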